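# The Cost of Reusing Masks: Exact Large-Sample Laws for Single-Unit Nonlinear Masked Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a nonlinear masked autoencoder lose when each sample keeps the same $K$ masks? For smooth and ReLU activations at weak signal, a replica-symmetric calculation of Medina Moreira, Bardone and Zdeborová predicts that the recovery threshold grows by a factor $1+c/K$. We give a rigorous answer in their single-unit model, for spiked Gaussian data with homogeneous noise and for global minimizers over delocalized weights. The dimension tends to infinity first, and then the sample ratio $\alpha=n/d$. At weak signal, we determine the whole learning curve for every $K$ and a broad class of activations, through the ground state of a spherical spin glass. This proves the predicted threshold for smooth activations. For ReLU, the prediction is wrong at every finite $K$, and is correct under dynamic masking exactly when the masking ratio is at least $1-\frac12\sqrt{3-\sqrt5}\approx0.563$. For a binary code, reuse changes the exponent of the learning curve. At any fixed signal strength, the squared error decays as $(\alpha K)^{-2/3}$, with an explicit prefactor, while dynamic masking achieves $\alpha^{-1}$ up to logarithms.

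## 1 Introduction

How much is a fresh mask worth? Masked pretraining usually draws a new mask whenever a sample is presented [2, 3]. Medina Moreira, Bardone and Zdeborová [1] made the question quantitative by giving each sample a fixed collection of $K$ masks. Static masking is $K=1$, and dynamic masking is $K=\infty$. Their rigorous recovery guarantee concerns linear activation with $K=\infty$. For finite $K$ and for nonlinear activations, they use the replica method under the replica-symmetric (RS) ansatz.

In the RS picture, reusing masks adds variance to the gradient of the loss. A nonlinear activation introduces a second effect. Averaging over all masks smooths its kinks and jumps, whereas a finite collection leaves them in the empirical risk. We show that this roughness invalidates the RS threshold for ReLU, and slows down learning polynomially for a binary code.

We work throughout with one hidden unit, Gaussian data with homogeneous noise, and global minimizers over delocalized weights. The **main contributions** are:

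- We determine the weak-signal learning curve for every $K$ and masking ratio, for a class containing linear, tanh, ELU, GELU, ReLU and sign activations. A concavity condition reduces it to a one-line formula (Sec. 3).
- We prove the weak-signal law of [1] for smooth activations and disprove its ReLU counterpart at every finite $K$. For static masking at ratio $1/2$, the ReLU threshold coefficient is $3+2/\pi$ rather than $4$. Under dynamic masking, the RS value becomes exact at a critical masking ratio (Sec. 4).
- For the sign activation at any fixed signal strength, we prove that resampling improves the squared error from order $\alpha^{-2/3}$ to $O(\alpha^{-1}\log^3\alpha)$. No fixed number of masks then stays within a constant factor of dynamic masking as the target error decreases (Sec. 5).

### Further related work

**Solvable autoencoders.** Wortsman et al. [4] analyze masked linear regression with random matrix theory. Conde Mendes et al. [5] study nonlinear autoencoders without masking, using the RS ansatz for the empirical minimizer. Sign encoders are a standard model of compression [6].

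**Non-convex risk minimization.** RS formulas have been proved under stability conditions, for Gaussian designs without masks [7, 8]. Montanari and Zhou [9] study algorithms beyond that regime. We identify the global minimizer on both sides of the RS condition, at the price of taking $\alpha$ large.

**Spin glasses.** Our one deep external input is the spherical ground-state formula of Chen and Sen [10] and Jagannath and Tobasco [11]. Replacing many weak random terms by a Gaussian spin glass follows Dembo, Montanari and Sen [12], and we implement it with Lindeberg's method [13]. Slicing the sphere by overlap with a spike is standard [14]. Our concavity condition is the usual criterion for full replica symmetry breaking [10, 15].

**Cube-root asymptotics.** Discontinuous objectives give cube-root rates in fixed dimension [16], and smoothing can improve them [17]. Rates in growing dimension are known for the maximum score estimator [18]. Here the smoothing comes from the masks, and we compute the exact high-dimensional constant and its dependence on $K$.

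## 2 A single-unit model of masked learning

**Data.** We observe $n$ independent samples
$$
x=\sqrt\beta\,\lambda e+z,\qquad \lambda\sim\mathcal N(0,1),\quad z\sim\mathcal N(0,I_d),
$$
with $\lambda$ and $z$ independent. The unit vector $e$ satisfies $\sum_i e_i^4=O(1/d)$, as a normalized Gaussian spike does. We take $n/d\to\alpha$. "With high probability" refers to $d\to\infty$ at fixed $\alpha$ and $\beta$.

**Masks and risk.** A mask hides each coordinate independently with probability $\rho\in(0,1)$. Write $v=1-\rho$, and let $V$ and $H$ be the visible and hidden sets. A subscript $V$ or $H$ sets the other coordinates to zero. Each sample has $K$ independent masks.

The tied autoencoder predicts $x_H$ by $\sigma(w_V\cdot x)\,w_H$. Up to a term independent of $w$, its squared reconstruction error is
$$
\mathcal R(w)=P_n\Big[\sigma(w_V\cdot x)^2\|w_H\|^2-2\sigma(w_V\cdot x)\,(w_H\cdot x)\Big].
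$$
Here $P_n$ averages over the samples and their masks. For $K=\infty$, the mask average is an exact expectation. This is the ridgeless risk of [1], with weights divided by $\sqrt d$.

**Minimizers.** The replica calculation in [1] assumes delocalized weights, and we impose this as a constraint. Fix any sequence with $\epsilon_d\to0$ and $d\epsilon_d\to\infty$, and put
$$
\mathcal D=\Big\{r\in S^{d-1}:\ \textstyle\sum_i r_i^4\le\epsilon_d\Big\}.
$$
A *minimizer* is any $w=\tau r$, with $\tau\ge0$ and $r\in\mathcal D$, whose risk is within $1/d$ of the infimum over such weights. Its squared alignment is $\theta^2=(r\cdot e)^2$.

**Assumption 2.1.** The activation is of one of two types.

- **(A)** It is Lipschitz, $\sigma(0)=0$, and $\sigma(y)\ge c\min(y,1)$ for $y>0$, with $c>0$. The ratio $\sigma(y)/y$ has limits as $y\to0^\pm$ and as $y\to\pm\infty$, and the two limits at zero have positive sum. We set $\sigma_0(y)=\lim_{\tau\downarrow0}\sigma(\tau y)/\tau$.
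- **(B)** It is the sign function, with $\operatorname{sign}(0)=1$. We set $\sigma_0=\sigma$.

**The mask kernel.** For standard Gaussians $Z,Z'$ with correlation $q$, define
$$
\kappa(q)=\frac{\mathbb E[\sigma_0(Z)\sigma_0(Z')]}{(\mathbb E[Z\sigma_0(Z)])^2},
$$
$$
\xi_1(q)=q\kappa(q),\qquad \xi_\infty(q)=\rho q\,\xi_1'(vq),\qquad \xi_K=\tfrac1K\xi_1+\big(1-\tfrac1K\big)\xi_\infty .\tag{1}
$$
These are power series with nonnegative coefficients. For the sign function, $\kappa(q)=\arcsin q$. For type (A), $\sigma_0(y)$ is proportional to $y+b|y|$ for some $b$, and
$$
\kappa(q)=q+\tfrac{2b^2}{\pi}\big(\sqrt{1-q^2}+q\arcsin q\big).
$$
Activations differentiable at zero have $b=0$, and ReLU has $b=1$.

Resampling multiplies the coefficient of $q^p$ in $\xi_1$ by $p\rho v^{p-1}<1$. Thus $\xi_\infty$ is analytic at $q=1$, while every finite $K$ retains any singularity of $\xi_1$.

## 3 An exact learning curve at weak signal

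Write $\xi=\xi_K$. Let $\mathcal C$ be the set of positive, nonincreasing, concave functions on $[0,1)$. For $0\le s<1$, define
$$
\mathcal Q(s,\phi)=\frac12\Big[\xi'(s)\phi(s)+\int_s^1\Big(\xi''(q)\phi(q)+\frac1{\phi(q)}\Big)dq\Big],\qquad
\mathcal E(s)=\inf_{\phi\in\mathcal C}\mathcal Q(s,\phi),
$$
and set $\mathcal E(1)=0$. We measure the sample size by
$$
a=4\rho v\,\alpha\beta^2 .
$$

**Theorem 3.1 (Weak-signal learning curve).** *Under Assumption 2.1, fix $\rho\in(0,1)$, $K\in\{1,2,\dots,\infty\}$ and $a>0$. The function*
$$
U_a(s)=\tfrac12\sqrt a\,s+\mathcal E(s)
$$
*has a unique maximizer $s_K(a)$ on $[0,1]$, which is continuous and nondecreasing in $a$. For every $\varepsilon>0$ and all sufficiently small $\beta$, at $\alpha=a/(4\rho v\beta^2)$, with high probability every minimizer satisfies*
$$
|\theta^2-s_K(a)|\le\varepsilon .
$$

The first term of $U_a$ is the reward for alignment. The second is the largest reward obtainable by fitting noise at squared alignment $s$.

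We call $a_c=\inf\{a:s_K(a)>0\}$ the *weak-signal threshold*. Above it, the theorem gives weak recovery for all small $\beta$. Below it, the theorem gives an alignment that vanishes as $\beta\to0$.

**Theorem 3.2 (Closed form and validity of the RS threshold).** *In the setting of Theorem 3.1, the following hold.*

*(i) Suppose that*
$$
(\xi'')^{-1/2}\ \text{ is concave on the interval }\ I=\{q\in(0,1):q\xi''(q)>\xi'(q)\},\tag{C}
$$
*which may be empty. Then*
$$
s_K(a)=\Big[\sup_{0\le q<1}\Big(q-\frac{\xi_K'(q)}a\Big)\Big]_+,\qquad a_c=\inf_{0<q<1}\frac{\xi_K'(q)}q .\tag{2}
$$

*(ii) Suppose that $\xi'(1)<\infty$. Whether or not (C) holds, $a_c\le\xi'(1)$, with equality if and only if $\xi''(1)\le\xi'(1)$.*

**Interpreting the formula.** The RS thresholds of [1] equal $\xi_K'(1)$, the value at $q=1$ of the ratio in (2). This is the normalized variance of the gradient, which measures the fluctuations of the risk between infinitesimally close weights. When the risk is rough, the relevant fluctuations occur between weights with overlap $q<1$, and the RS calculation overestimates the threshold.

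## 4 Mask diversity and the recovery threshold

Put $T_K=a_c/(4\rho v)$, so that recovery begins at $\alpha\approx T_K/\beta^2$. For homogeneous noise, the predictions of [1] for smooth activations and for ReLU are
$$
T_K^{\rm sm}=1+\frac1K\Big(\frac1{2\rho v}-1\Big),
$$
$$
T_K^{\rm RS}=\frac1{K\rho v}+\Big(1-\frac1K\Big)\Big(1+\frac2\pi\arcsin v+\frac1{2\pi v\sqrt{1-v^2}}\Big).
$$

**Corollary 4.1.** *In the setting of Theorem 3.1:*

*(a) If $\sigma$ is of type (A) and differentiable at zero, then $T_K=T_K^{\rm sm}$ and $s_K=[1-T_K^{\rm sm}/(\alpha\beta^2)]_+$ for all $K$ and $\rho$.*

*(b) For ReLU, $T_K<T_K^{\rm RS}$ for every finite $K$ and every $\rho$. Moreover, $T_\infty=T_\infty^{\rm RS}$ if and only if*
$$
\rho\ge\rho_*:=1-\tfrac12\sqrt{3-\sqrt5}.
$$
*Formula (2) holds if $K=1$ or $\rho\ge3/5$. In particular, $T_1=(3+2/\pi)/(4\rho v)$.*

*(c) For the sign activation, (2) holds if $K=1$ or $\rho\ge1/5$. In these cases $T_K=T_K^{\rm sm}$ and, uniformly in $K$ and $a\ge1$,*
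$$
1-s_K(a)=\tfrac32(aK)^{-2/3}+O(1/a).\tag{3}
$$

**More masks improve the whole curve.** The derivative $\xi_K'$ decreases with $K$. Within the ranges where (2) holds, additional masks therefore never lower the limiting alignment, at any $a$.

**The ReLU correction.** Evaluating (2) numerically at the common ratio $\rho=3/4$ gives:

| $K$ | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|
| RS prediction $T_K^{\rm RS}$ | 5.33 | 3.58 | 2.70 | 1.82 |
| Exact $T_K$ | 4.85 | 3.41 | 2.65 | 1.82 |

The authors of [1] caution that their calculation could miss a discontinuous transition. The discrepancy here has a different cause, since $s_K(a)$ is continuous. It comes from a nonconstant optimizer $\phi$, which is the signature of replica symmetry breaking.

**Binary codes.** For the sign activation and finite $K$, the RS expression $\xi_K'(1)$ is infinite. Yet in the range of (c), recovery starts exactly where it does for a linear autoencoder. The cost of the discontinuity appears at high accuracy.

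## 5 A faster rate from resampling

The exponent in (3) persists at every signal strength and masking ratio.

**Theorem 5.1 (Cube-root cost of mask reuse).** *Let $\sigma=\operatorname{sign}$, fix $\beta>0$ and $\rho\in(0,1)$, and put*
$$
\Lambda=\frac{\beta^2\rho v\,(2+\beta v)^2}{(1+\beta)(1+\beta v)^{3/2}} .
$$

*(i) Let $K<\infty$. For every $\varepsilon>0$ and all sufficiently large $\alpha$, with high probability every minimizer satisfies*
$$
\Big|\alpha^{2/3}(1-\theta^2)-\tfrac32(K\Lambda)^{-2/3}\Big|\le\varepsilon .
$$

*(ii) Let $K=\infty$. For all sufficiently large $\alpha$, with high probability every minimizer satisfies $1-\theta^2\le C\alpha^{-1}\log^3\alpha$, where $C$ depends only on $\beta$ and $\rho$.*

To reach a small squared error $\eta$, a fixed collection of masks needs a sample ratio of order $\eta^{-3/2}/K$. Dynamic masking needs at most $\eta^{-1}$, up to logarithms.

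The two protocols have the same population risk. They differ in how the empirical risk responds to a displacement of size $\delta$. With fixed masks, a fraction of order $\delta$ of the codes flips, creating a fluctuation of order $\sqrt{\delta/\alpha}$. With resampled masks, the fluctuation is of order $\delta/\sqrt\alpha$. Each competes with a population cost of order $\delta^2$.

## 6 Discussion

Mask resampling both reduces the variance of the empirical risk and smooths it. For activations differentiable at zero, only the first effect matters at weak signal, and the law of [1] is exact. For ReLU, dynamic masking at ratio $\rho\ge\rho_*$ restores the RS threshold. For a binary code, smoothing changes the exponent of the learning curve.

Several questions remain open. We do not treat the heterogeneous noise of [1], which makes the limiting spin glass anisotropic. We impose delocalization rather than prove it. Our results require large $\alpha$, and they describe global minimizers rather than the output of a training algorithm.

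## Appendix A. Notation and the Gaussian channel

We write $n=\alpha d$, ignoring rounding, and take $\alpha$ large. Constants, including those hidden by $\lesssim$, may depend on $\sigma,\rho,K,a$ and an upper bound on $\beta$, but not on $\alpha$ or $d$. Terms $o_d(1)$ vanish as $d\to\infty$, uniformly on $\mathcal D$. Terms $o_\beta(1)$ and $o_\alpha(1)$ vanish in the subsequent limit. Note that $e\in\mathcal D$ for large $d$.

For a direction $r$, put $m=r\cdot e$, $y=r_V\cdot x$ and $t=r_H\cdot x$. Primes refer to a second direction $r'$, and $q=r\cdot r'$. The *per-sample version* of a function of one view is its average over the masks of one sample. We write $P$ for expectation.

The following limiting channel is the one used in [1]. For two views $j=1,2$, let
$$
y_j=vh+\zeta_j,\quad t_j=\rho h-\zeta_j,\qquad y_j'=vh'+\zeta_j',\quad t_j'=\rho h'-\zeta_j'.\tag{A.1}
$$
The three pairs $(h,h')$, $(\zeta_1,\zeta_1')$ and $(\zeta_2,\zeta_2')$ are independent centered Gaussians. The first has the law of $(r\cdot x,r'\cdot x)$. The other two have variances $\rho v$ and correlation $q$.

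**Lemma A.1.** *Let $\Psi$ be a polynomially bounded function of the eight fields of $r,r'\in\mathcal D$ under two independent masks. Suppose it is continuous except where a visible field takes one of finitely many values. Then its expectation differs by $o_d(1)$ from its expectation under (A.1).*

*Proof.* Given the masks, the fields are centered Gaussian. Their covariances are polynomials in sums $\sum_{i\in A}u_iu_i'$, where $u,u'\in\{r,r',e\}$ and membership in $A$ is independent across coordinates. Each sum has variance at most $\epsilon_d$. Replacing the sums by their means gives the covariance of (A.1). The Gaussian expectation of $\Psi$ is bounded on bounded sets of covariances, and is uniformly continuous on the part where the visible variances are at least $v/2$. ∎

We record three consequences.

**Means.** Let $\psi$ be Lipschitz or the sign function. Regressing $t$ on $y$ gives
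$$
P[\psi(y)t]=\beta\rho v\,m^2\,\frac{\mathbb E[Y\psi(Y)]}{\mathbb EY^2}+o_d(1),\qquad Y\sim\mathcal N(0,v+\beta v^2m^2).\tag{A.2}
$$

**Covariances.** Let $f_r$ be the per-sample version of $\sigma_0(y)t$, and let $c_0=\sqrt\rho\,\mathbb E[Z\sigma_0(\sqrt vZ)]>0$. Then
$$
\operatorname{Cov}(f_r,f_{r'})=c_0^2\,\xi_K(q)+o_\beta(1)+o_d(1).\tag{A.3}
$$
By continuity it suffices to check this in (A.1) at $\beta=0$. Within one view, $(y,y')$ is independent of $(t,t')$, which gives $c_0^2q\kappa(q)$.

Across two views, $y_1$ and $y_2'$ have correlation $vq$. Also $\mathbb Et_1t_2'=\rho^2q$ and $\mathbb Et_1y_2'=\mathbb Et_2'y_1=\rho vq$. Gaussian integration by parts gives
$$
c_0^2\big[\rho q\,\kappa(vq)+\rho vq^2\kappa'(vq)\big]=c_0^2\,\xi_\infty(q).
$$
This holds first for polynomial activations and then by $L^2$ approximation. Averaging over pairs of views gives (1).

**Increments for the sign function.** When $\sigma_0=\operatorname{sign}$,
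$$
P(f_r-f_{r'})^2\lesssim\|r-r'\|^p+o_d(1),\qquad p=\begin{cases}1,&K<\infty,\\2,&K=\infty.\end{cases}\tag{A.4}
$$
In one view of (A.1), the event $yy'<0$ has probability $O(\|r-r'\|)$. It depends only on the direction of a planar Gaussian vector, so the conditional expectation of $t^2$ on it is bounded. This proves the case $p=1$.

For $K=\infty$, Lemma A.1 reduces the left side to $\mathbb E(F(h)-F(h'))^2$, where $F(h)=\mathbb E_\zeta[\operatorname{sign}(vh+\zeta)(\rho h-\zeta)]$. The function $F$ is Lipschitz, which gives $p=2$.

## Appendix B. Reduction to a spherical spin glass

### B.1 Uniform control of fluctuations

Let a per-sample variable $\Delta$ have bounded subexponential norm and satisfy $P\Delta^2\lesssim\omega$, where $\omega\ge\alpha^{-8}$. Splitting at $|\Delta|=C\log\alpha$ gives
$$
P|\Delta|^j\lesssim j!\,\omega\,(C\log\alpha)^{j-2},\qquad j\ge2.\tag{B.1}
$$
By Bernstein's inequality, with probability at least $1-2e^{-ud}$,
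$$
|(P_n-P)\Delta|\lesssim\sqrt{\omega u/\alpha}+u\log\alpha/\alpha.\tag{B.2}
$$
Applying this to a quadratic form on a $1/4$-net shows that, with high probability,
$$
\sup_{\|r\|=1}P_n[y^2+t^2]\lesssim1.\tag{B.3}
$$

**Lemma B.1.** *Let $g_r$ be the per-sample version of $\psi(y)t$, of $\|r_H\|^2\psi(y)^2$, or of $\operatorname{sign}(y)t$. Here $\psi(0)=0$ and $\psi$ has bounded Lipschitz constant. Take $p=1$, or $p=2$ in the sign case with $K=\infty$. Let $B\subset\mathcal D$ be deterministic with diameter at most $D\le2$, and let $1/\alpha\le\delta\le D$. With high probability,*
$$
\sup_{r,r'\in B,\ \|r-r'\|\le\delta}|(P_n-P)(g_r-g_{r'})|\lesssim\sqrt{\frac{\delta^p\log(3D/\delta)}\alpha}+\frac{\log^3\alpha}\alpha .
$$

*Proof.* Each $g_r$ has bounded subexponential norm. Its increments satisfy (A.4), which is immediate for the first two families.

Choose $\delta_j$-nets $\mathcal N_j\subset B$ with $\delta_j=2^{-j}\delta$ and $|\mathcal N_j|\le(3D/\delta_j)^d$. Stop at the level $\ell=O(\log\alpha)$ where $\alpha^{-4}\le\delta_\ell<2\alpha^{-4}$. Apply (B.2) to all pairs within distance $3\delta_j$ at level $j$, or at levels $j$ and $j+1$. Use $\omega=\delta_j^p$ and $u=C(j+\log(3D/\delta))$. Summing over levels gives the stated bound, up to the last step from $r\in B$ to its nearest point $r'\in\mathcal N_\ell$.

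In that step, $|P(g_r-g_{r'})|\lesssim\alpha^{-2}$ by (A.4). For the first two families, (B.3) gives $P_n|g_r-g_{r'}|\lesssim\delta_\ell$. For the third,
$$
|\operatorname{sign}(y)t-\operatorname{sign}(y')t'|\le|t-t'|+2\alpha^2|t'||y-y'|+2|t'|\mathbf 1\{|y'|\le\alpha^{-2}\}.
$$
By (B.3), the first two terms have empirical mean $O(\alpha^{-2})$. The last has first and second moments $O(\alpha^{-2})$. A union bound in (B.2) makes its empirical mean $O(\log^2\alpha/\alpha)$ for all $r'\in\mathcal N_\ell$. ∎

### B.2 Gaussian replacement

**Lemma B.2.** *Let $\mathcal N$ be a deterministic set with $|\mathcal N|\le e^{Md}$, where $M\ge1$, and let $\alpha^{-1/2}\le\omega\le1$. Let $(\Delta_r)_{r\in\mathcal N}$ be centered per-sample variables with bounded subexponential norms and variances $O(\omega)$. Let $G$ be a centered Gaussian vector with*
$$
|\omega^{-1}\operatorname{Cov}(\Delta_r,\Delta_{r'})-d\operatorname{Cov}(G_r,G_{r'})|\le\varepsilon\le1 .
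$$
*Fix $b\ge1$ and deterministic offsets $\mu_r$. For large $\alpha$, with high probability,*
$$
\Big|\max_r\big(\mu_r+\sqrt{\alpha/\omega}\,P_n\Delta_r\big)-\mathbb E\max_r(\mu_r+G_r)\Big|\lesssim\frac Mb+b\varepsilon+\frac{b^2\log\alpha}{\sqrt{\alpha\omega}} .
$$

*Proof.* Put $\nu=b/\sqrt{\alpha\omega}$. The first maximum is within $M/b$ of
$$
\Phi=\frac1{bd}\log\sum_r\exp\Big(bd\,\mu_r+\nu\sum_{i=1}^n\Delta_r^{(i)}\Big).
$$
Replace the samples one at a time by independent Gaussian vectors with covariance $\omega d\operatorname{Cov}(G)$. This turns $\Phi$ into the same smoothed maximum of $\mu+G$.

At each replacement, let $\langle\cdot\rangle$ be the Gibbs average formed without the current sample. It is independent of that sample. On $[0,\nu]$, the third derivative of $u\mapsto\log\langle e^{u\Delta}\rangle$ is bounded in absolute value by
$$
8\langle|\Delta|^3e^{\nu|\Delta|}\rangle\langle e^{\nu|\Delta|}\rangle\le8\langle|\Delta|^3e^{2\nu|\Delta|}\rangle .
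$$
Since $\nu\log\alpha$ is small, (B.1) bounds the expectation of this by $O(\omega\log\alpha)$. Averaging over the current sample therefore gives
$$
\mathbb E\log\langle e^{\nu\Delta}\rangle=\frac{\nu^2}2\big\langle\operatorname{Var}\Delta_r-\operatorname{Cov}(\Delta_r,\Delta_{r'})\big\rangle+O(\nu^3\omega\log\alpha),
$$
where $r,r'$ are independent Gibbs draws. The same expansion holds for the Gaussian replacement. The total change in $\mathbb E\Phi$ is thus at most a constant times
$$
\frac n{bd}\big(\nu^2\omega\varepsilon+\nu^3\omega\log\alpha\big)=b\varepsilon+\frac{b^2\log\alpha}{\sqrt{\alpha\omega}} .
$$
Finally, $\log\langle e^{\nu\Delta}\rangle$ has bounded second moment. The Efron–Stein inequality gives $\operatorname{Var}\Phi\lesssim n/(bd)^2\to0$. ∎

### B.3 The ground state at fixed alignment

We use the following theorem [10, 11]. Let $\eta$ be a polynomial of degree at least two with nonnegative coefficients. A centered Gaussian field on $S^{d-1}$ with covariance $\eta(r\cdot r')/d$ has expected maximum converging to
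$$
\inf_{\phi\in\mathcal C}\frac12\Big[\eta'(0)\phi(0)+\int_0^1\Big(\eta''\phi+\frac1\phi\Big)\Big].\tag{B.4}
$$
The constant term of $\eta$ is irrelevant, and its linear term is an external field. In [10], $\phi$ is written as a constant minus the integral of a nonnegative nondecreasing function, and $\phi(1^-)>0$ is required. Adding a small constant to $\phi$ shows that this requirement does not change the infimum.

Now let $G$ have covariance $\xi(r\cdot r')/d$. The formulas for $\kappa$ give $\xi''(q)\lesssim(1-q)^{-3/2}$ on $[0,1)$, and $d\,\mathbb E(G_r-G_{r'})^2\lesssim\|r-r'\|$. On any set of diameter at most $D$, Dudley's bound gives
$$
\mathbb E\sup_{\|r-r'\|\le\delta}|G_r-G_{r'}|\lesssim\sqrt{\delta\log(3D/\delta)},\qquad\delta\le D.\tag{B.5}
$$

**Proposition B.3.** *The function $\mathcal E$ is continuous on $[0,1]$. For a nonempty closed set $J\subset[-1,1]$ and a continuous function $\mu$,*
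$$
\mathbb E\max_{r\in\mathcal D,\ m\in J}\big(\mu(m)+G_r\big)\longrightarrow\max_{m\in J}\big(\mu(m)+\mathcal E(m^2)\big).
$$

*Proof.* Consider one slice $r=me+\sqrt{1-s}\,u$, where $s=m^2<1$ and $u$ is a unit vector orthogonal to $e$. Its covariance is $\xi(s+(1-s)u\cdot u')/d$.

*Polynomial kernels.* Apply (B.4) and substitute $\widetilde\phi(s+(1-s)q)=(1-s)\phi(q)$, extending $\widetilde\phi$ by a constant on $[0,s]$. The expected maximum on the slice converges to $\mathcal E(s)$.

*Truncation.* In general, truncate $\xi$ at degree $N$, and denote the resulting value by $\mathcal E_N(s)\le\mathcal E(s)$. The discarded field has squared increments at most $\min(o_N(1),C\|r-r'\|)/d$. By Dudley's bound, its expected maximum is $o_N(1)$, uniformly in $d$.

To see that $\mathcal E_N\to\mathcal E$, take a nearly optimal $\phi$ for the truncation and put $\phi_L(q)=L(1-q)^{3/4}$. Then $\min(\phi,\phi_L)\in\mathcal C$ and
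$$
\mathcal Q_\xi(s,\min(\phi,\phi_L))\le\mathcal Q_{\xi^{\le N}}(s,\phi)+\mathcal Q_{\xi^{>N}}(s,\phi_L).
$$
By dominated convergence, the last term has limit at most $2/L$ as $N\to\infty$. Letting $L\to\infty$ proves the claim.

*Delocalization.* The law of $G$ is invariant under rotations fixing $e$. A maximizer on the slice can therefore be chosen uniformly distributed. It has $\mathbb E\sum_ir_i^4=O(1/d)$, so it lies in $\mathcal D$ with high probability. By Gaussian concentration, restricting to $\mathcal D$ does not change the limit.

*All slices.* The slices $m=\pm1$ are points and contribute zero. By (B.5), the expected slice maxima are equicontinuous in $m$, so $\mathcal E$ is continuous. A finite grid in $J$, (B.5) and Gaussian concentration finish the proof. ∎

## Appendix C. Proofs of the weak-signal results

### C.1 The variational problem

**Lemma C.1.** *For $s<1$, the infimum defining $\mathcal E(s)$ is attained by a function $\phi_s$ that is constant on $[0,s]$. The function $\mathcal E$ is strictly concave. For $0<s<1$ and any such $\phi_s$, the point $s$ maximizes $U_a$ when $a=\phi_s(s)^{-2}$.*

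*Proof.* Making $\phi$ constant on $[0,s]$ keeps it in $\mathcal C$ and does not change $\mathcal Q(s,\phi)$. Concavity gives $\mathcal Q(s,\phi)\ge\frac14\xi''(0)(1-s)\phi(s)$, and $\xi''(0)>0$. A minimizing sequence is therefore bounded and has a pointwise convergent subsequence. By Fatou's lemma, the limit is positive and optimal.

Write $2\mathcal Q(u,\phi)=A(u)+B(u)$, where $B(u)=\int_u^1dq/\phi$. The derivatives $A'=\xi'\phi'$ and $B'=-1/\phi$ are nonincreasing. Hence $\mathcal Q(\cdot,\phi)$ is concave whenever it is finite, and so is $\mathcal E$.

Now take $\phi=\phi_s$ with $0<s<1$. The left derivative of $\mathcal Q(\cdot,\phi)$ at $s$ is $-1/(2\phi(s))$. Optimizing over positive multiples of $\phi$ gives
$$
\mathcal E(u)\le\sqrt{A(u)B(u)}\le\mathcal Q(u,\phi)\le\mathcal E(s)-\frac{u-s}{2\phi(s)} .
$$
This proves the last assertion.

Equality at $u=s$ forces $A(s)=B(s)$. For $u<s$, we have $A(u)=A(s)$ and $B(u)>B(s)$, so the middle inequality is strict. Thus $\mathcal E$ is affine on no interval. ∎

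### C.2 Proof of Theorem 3.1

Uniqueness, continuity and monotonicity of $s_K$ follow from Lemma C.1 and the continuity of $\mathcal E$. Note that $\beta$ is a fixed multiple of $\alpha^{-1/2}$.

**The direction.** Put $S_0(r)=P_n[\sigma_0(y)t]$ and $\widehat S=\sqrt\alpha\,S_0/c_0$. By (A.2), the mean of $\widehat S(r)$ is $\frac12\sqrt a\,m^2+o_\beta(1)+o_d(1)$.

For a nonempty closed $J\subset[0,1]$, take a $\delta$-net of $\{r\in\mathcal D:m^2\in J\}$. Apply Lemma B.2 on the net with $\omega=1$, using (A.3). Lemma B.1 and (B.5) control the discretization, and Proposition B.3 evaluates the Gaussian maximum. Letting $\beta\to0$, then $b\to\infty$, then $\delta\to0$, we obtain with high probability
$$
\sup_{r\in\mathcal D,\ m^2\in J}\widehat S(r)=\max_JU_a+o_\beta(1).\tag{C.1}
$$
Let $U_*=\max_{[0,1]}U_a>0$. It suffices to show that every minimizer has $\widehat S(r)\ge U_*-o_\beta(1)$. The theorem then follows from (C.1) with $J=\{s:|s-s_K(a)|\ge\varepsilon\}$.

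**The norm, type (B).** Here $\mathcal R(\tau r)=\tau^2P_n\|r_H\|^2-2\tau S_0(r)$. By Hoeffding's inequality, every coordinate is hidden with empirical frequency $\rho+o_d(1)$. Thus $P_n\|r_H\|^2=\rho+o_d(1)$ uniformly. Optimizing over $\tau$ shows that minimizers maximize $S_0$ up to $o_d(1)$.

**The norm, type (A).** Put $\sigma_\tau(y)=\sigma(\tau y)/\tau$. These functions share one Lipschitz constant, and
$$
\mathcal R(\tau r)=\tau^4N_\tau(r)-2\tau^2S_\tau(r),\qquad N_\tau=P_n[\|r_H\|^2\sigma_\tau(y)^2],\quad S_\tau=P_n[\sigma_\tau(y)t].
$$
Let $N_*=\rho\,\mathbb E\sigma_0(\sqrt vZ)^2$. With high probability, uniformly on $\mathcal D$:

1. $|S_\tau|\lesssim\beta$ for all $\tau\ge\beta^3$.
2. $|S_\tau-S_0|\le\beta\,o_\beta(1)$ and $|N_\tau-N_*|\le o_\beta(1)$ for $\beta^3\le\tau\le\beta^{1/4}$.
3. $\tau^2N_\tau\gtrsim\min(\tau^2,1)$ for all $\tau>0$.

For one value of $\tau$, claim 1 and the estimate on $N_\tau$ follow from Lemma A.1, (A.2), (B.2) at one point, and Lemma B.1 with $\delta=D=2$.

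For $S_\tau-S_0$, take $\psi=\sigma_\tau-\sigma_0$. By dominated convergence, $\psi(y)t$ has mean $\beta\,o_\beta(1)$ and second moment $o_\beta(1)$, uniformly for $\tau\le\beta^{1/4}$. Apply (B.2) on a $\delta$-net and Lemma B.1 off the net, and let $\delta\to0$ last.

To cover all $\tau\ge\beta^3$, use the norm $\sup_y|\psi(y)|/(1+|y|)$. In this norm, $\tau\mapsto\sigma_\tau$ is continuous and converges as $\tau\to\infty$. The family therefore has a finite $\beta^2$-net, independent of $d$. By (B.3), passing to this net changes $S_\tau$ and $N_\tau$ by $O(\beta^2)$.

For claim 3, use $\sigma(\tau y)^2\ge c^2\min(\tau^2,1)\min(y_+,1)^2$ and the same uniform estimate with $\psi(y)=\min(y_+,1)$.

By claims 1 and 3, the risk is positive for $\tau>\beta^{1/4}$. By (B.3), it is at least $-C\beta^6$ for $\tau<\beta^3$. In between, write $\tau^2=c_0u/(\sqrt\alpha N_*)$. Claim 2 gives
$$
\mathcal R(\tau r)=\frac{c_0^2}{\alpha N_*}\Big[u^2(1+o_\beta(1))-2u\big(\widehat S(r)+o_\beta(1)\big)\Big].
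$$
The value $u=U_*$ lies in this range. By (C.1), the infimum of the risk is therefore $-c_0^2(U_*^2+o_\beta(1))/(\alpha N_*)$, which is of order $-\beta^2$. Reaching it requires $\widehat S(r)\ge U_*-o_\beta(1)$. ∎

### C.3 Proof of Theorem 3.2

The function $q\xi''-\xi'$ is nondecreasing, so $I$ is empty or an interval ending at $1$.

**(i)** Let $a_0=\inf_q\xi'(q)/q$, and first take $a>a_0$. Let $q_a\in[0,1]$ maximize the concave function $q-\xi'(q)/a$, and call its maximum $s\in(0,1)$. Then $\xi''\le a$ on $[0,q_a)$. If $q_a<1$, then $\xi''(q_a)=a$ and $q_a\xi''(q_a)-\xi'(q_a)=as>0$, so $q_a\in I$. By (C), the function
$$
\phi=\max(a,\xi'')^{-1/2}
$$
belongs to $\mathcal C$.

For any $\widetilde\phi\in\mathcal C$, use $1/\widetilde\phi\ge2/\phi-\widetilde\phi/\phi^2$ and then the monotonicity of $\widetilde\phi$:
$$
\begin{aligned}
2\mathcal Q(s,\widetilde\phi)&\ge\xi'(s)\widetilde\phi(s)-\int_s^{q_a}(a-\xi'')\widetilde\phi+2\int_s^1\frac1\phi\\
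&\ge\widetilde\phi(s)\big[\xi'(q_a)-a(q_a-s)\big]+2\int_s^1\frac1\phi .
\end{aligned}
$$
The bracket vanishes by the definition of $s$. Both inequalities are equalities at $\widetilde\phi=\phi$. Thus $\phi$ is optimal at $s$, and Lemma C.1 gives $s=s_K(a)$.

Since $s\le1-a_0/a$, monotonicity gives $s_K(a)=0$ for $a\le a_0$. This proves (2).

**(ii)** If $\xi''(1)\le\xi'(1)$, then $I$ is empty and $\xi'(q)/q$ is nonincreasing. Part (i) gives $a_c=\xi'(1)$.

In general, Lemma C.1 gives $a_c\le\phi_s(0)^{-2}$ for every $s\in(0,1)$. As $s\downarrow0$, a subsequence of $\phi_s$ converges pointwise. By Fatou's lemma and the continuity of $\mathcal E$, its limit $\phi$ is optimal at $s=0$. Perturbing $\phi$ by a small positive constant gives $\int_0^1\phi^{-2}\le\xi'(1)$. Therefore
$$
a_c\le\phi(0)^{-2}\le\int_0^1\phi^{-2}\le\xi'(1).
$$
Equality throughout forces $\phi\equiv\xi'(1)^{-1/2}$.

Suppose that $\xi''(1)>\xi'(1)$, and choose $q_1<1$ with $\xi''>\xi'(1)$ on $(q_1,1)$. Perturb this constant function in the admissible direction $-(q-q_1)_+$. The derivative of $\mathcal Q(0,\cdot)$ is
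$$
-\frac12\int_{q_1}^1(\xi''(q)-\xi'(1))(q-q_1)\,dq<0 .
$$
The constant function is not optimal, so $a_c<\xi'(1)$. ∎

### C.4 Proof of Corollary 4.1

Write $W(q)=(1-q^2)^{-1}$. For a positive function $g$, put
$$
\mathcal L g=g''-\tfrac32\,(g')^2/g .
$$
Then $g^{-1/2}$ is concave exactly where $\mathcal Lg\ge0$. By Cauchy–Schwarz, $\mathcal L(g_1+g_2)\ge\mathcal Lg_1+\mathcal Lg_2$.

**Smooth activations.** Here $\xi_K(q)=[1/K+2\rho v(1-1/K)]q^2$. The interval $I$ is empty, and (2) gives (a).

**Sign.** Direct differentiation gives
$$
\xi_1''=W^{1/2}+W^{3/2},\qquad\xi_\infty''(q)=\rho v\,\big(W^{1/2}+3W^{5/2}\big)(vq).
$$
For $k>0$, we have $\mathcal L(W^k)(u)\ge0$ exactly when $(k-1)u^2\le1$. Hence (C) holds if $K=1$ or $v^2\le2/3$, which covers $\rho\ge1/5$.

Since $\xi'(0)=0$, the infimum in (2) is $\xi''(0)=4\rho vT_K^{\rm sm}$. Also $\xi_K'(1-u)=K^{-1}(2u)^{-1/2}+O(1)$, uniformly in $K$ and $u\in(0,1]$. For $aK\ge1$,
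$$
\inf_{0<u\le1}\Big(u+\frac1{aK\sqrt{2u}}\Big)=\frac32(aK)^{-2/3},
$$
which proves (3).

**ReLU: comparison with the RS value.** Direct differentiation gives
$$
\tfrac\pi2\xi_1'=\pi q+\sqrt{1-q^2}+2q\arcsin q,\qquad\tfrac\pi2(q\xi_1''-\xi_1')=(2q^2-1)W^{1/2},
$$
and, with $u=vq$,
$$
\tfrac\pi2\xi_\infty'(q)=\rho\big(2\pi u+4u\arcsin u+W(u)^{1/2}\big),
$$
$$
\tfrac\pi2(q\xi_\infty''-\xi_\infty')=-\rho\,W(u)^{3/2}(1-6u^2+4u^4).\tag{C.2}
$$
These formulas show that $\xi_K'(1)=4\rho vT_K^{\rm RS}$.

For finite $K$ we have $\xi_K''(1)=\infty$, so Theorem 3.2(ii) gives $T_K<T_K^{\rm RS}$. For $K=\infty$, equality holds exactly when $1-6v^2+4v^4\ge0$, which means $\rho\ge\rho_*$. In that case $I$ is empty.

**ReLU: condition (C).** Let $K<\infty$, with $K=1$ or $v\le2/5$. Write $\frac\pi2K\xi_K''=g_1+g_2$, where
$$
g_1=\pi+2\arcsin q+qW^{1/2},\qquad g_2(q)=(K-1)\rho v\,\Gamma(vq),\qquad\Gamma(u)=2g_1(u)+ug_1'(u).
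$$
Put $\Theta=(2q^2-1)W(q)^{1/2}$. For $u\le2/5$, we have $1-6u^2+4u^4\ge0.14$. By (C.2), every $q\in I$ satisfies
$$
q>1/\sqrt2,\qquad(K-1)\rho\le\Theta/0.14.\tag{C.3}
$$

We first bound $\mathcal Lg_1$ on $I$. Let $T=qW^{1/2}\ge1$. Then
$$
g_1\ge\tfrac92+T,\qquad(g_1')^2=W(3+T^2)^2,\qquad g_1''=TW(5+3T^2)=qW^{3/2}(2+3W).
$$
For $T\ge1$, expanding both sides shows that $5(3+T^2)^2\le(9+2T)(5T+3T^3)$. Hence $\mathcal Lg_1\ge\frac25g_1''$. Moreover, $W\ge8(W-2)/W=8(2q^2-1)$ and $q(2+3W)\ge8/\sqrt2$. Therefore $\mathcal Lg_1\ge18\,\Theta$, which settles $K=1$.

For $u\le2/5$, we have $\Gamma\ge2\pi$, $\Gamma''\ge0$ and $0<\Gamma'=W^{1/2}(4+2W+3W^2)\le11.7$. By (C.3),
$$
\mathcal Lg_2\ge-(K-1)\rho\cdot\frac32\Big(\frac25\Big)^3\frac{11.7^2}{2\pi}\ge-2.1\,(K-1)\rho\ge-15\,\Theta .
$$
Thus $\mathcal L(g_1+g_2)\ge0$ on $I$, and (C) holds.

For $K=1$, the infimum in (2) is attained at $q=1/\sqrt2$ and equals $3+2/\pi$. ∎

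## Appendix D. Proof of the cube-root law

We prove Theorem 5.1. Now $\beta$ is fixed, and $f_r$ is the per-sample version of $\operatorname{sign}(y)t$. As in App. C.2, minimizers maximize $S_0(r)=P_nf_r$ up to $o_d(1)$. By (A.2),
$$
Pf_r=\bar S(m^2)+o_d(1),\qquad\bar S(s)=\beta\rho\sqrt{\frac{2v}\pi}\,\frac s{\sqrt{1+\beta vs}} .
$$
The derivative $\bar S'$ is bounded below by a positive constant on $[0,1]$. We treat $m\ge0$. The same argument around $-e$ covers $m<0$.

**Localization.** Let $\delta=\|r-e\|$ for a minimizer, so that $\delta^2/2\le1-m^2\le\delta^2$. Compare $S_0(r)$ with $S_0(e)$, and apply Lemma B.1 to balls around $e$ with dyadic radii. Either $\delta\le1/\alpha$, or
$$
\delta^2\lesssim\sqrt{\delta^p/\alpha}+\log^3\alpha/\alpha .
$$
For $K=\infty$, we have $p=2$, which proves (ii).

For finite $K$, we obtain $\delta\lesssim\omega:=\alpha^{-1/3}$. Minimizers therefore lie in
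$$
B=\{r\in\mathcal D:\ m>0,\ 1-m^2\le u_0\omega^2\},
$$
where the constant $u_0$ can be taken as large as we wish.

**The local covariance.** One view of the channel (A.1) can be represented as
$$
y_r=\sqrt v\,r\cdot g+\sqrt\beta\,vm\lambda,\qquad t_r=\sqrt\rho\,r\cdot g'+\sqrt\beta\,\rho m\lambda,
$$
with independent standard Gaussians $g,g'\in\mathbb R^d$ and $\lambda\in\mathbb R$. Regress $t_e$ on $y_e$ to write $t_e=ky_e+\Xi$. The residual $\Xi$ is independent of all the $y_r$, and has variance $\rho(1+\beta)/(1+\beta v)$.

On $B$, we have $t_r=ky_r+\Xi+O(\omega)$ in $L^2$. Since $|y_r|-|y_{r'}|$ is also $O(\omega)$ in $L^2$,
$$
\operatorname{sign}(y_r)t_r-\operatorname{sign}(y_{r'})t_{r'}=(\operatorname{sign}y_r-\operatorname{sign}y_{r'})\,\Xi+O(\omega)\quad\text{in }L^2 .
$$
The angle between $y_r$ and $y_{r'}$ in $L^2$ is $\|r-r'\|/\sqrt{1+\beta v}+O(\omega^2)$. Their signs differ with probability equal to this angle divided by $\pi$. The covariance of the increments between distinct views is $O(\omega^2)$, by the case $K=\infty$ of (A.4). Consequently, on $B$,
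$$
\operatorname{Var}(f_r-f_{r'})=2\gamma^2\|r-r'\|+O(\omega^{3/2})+o_d(1),\qquad\gamma^2=\frac{2\rho(1+\beta)}{\pi K(1+\beta v)^{3/2}} .
$$

Let $G$ and $\mathcal E$ now correspond to the static kernel $\xi_1(q)=q\arcsin q$. Then $d\operatorname{Var}(G_r-G_{r'})=2\|r-r'\|+O(\omega^2)$ on $B$. By polarization, Lemma B.2 applies to the centered variables $f_r-f_e$ and the Gaussian vector $\gamma(G_r-G_e)/\sqrt\omega$, with $\varepsilon=O(\sqrt\omega)$.

**The local ground state.** At $s=s_1(a)$, the number $-\sqrt a/2$ is a supergradient of $\mathcal E$. By (3), $1-s_1(a)\sim\frac32a^{-2/3}$ as $a\to\infty$. Hence, at points of differentiability,
$$
-\mathcal E'(1-u)\sim\tfrac12\big(\tfrac3{2u}\big)^{3/4}\qquad(u\downarrow0).
$$
Since $\mathcal E$ is continuous and $\mathcal E(1)=0$, integration gives
$$
\mathcal E(1-u)\sim2\big(\tfrac32\big)^{3/4}u^{1/4}.\tag{D.1}
$$

**Conclusion.** Put $u(r)=\alpha^{2/3}(1-m^2)$, and let $J\subset[0,u_0]$ be nonempty and closed. Take an $\eta\omega$-net of $\{r\in B:u(r)\in J\}$. Its logarithmic size is at most $d\log(C/\eta)$.

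Apply Lemma B.2 on this net, noting that $\sqrt{\alpha/\omega}=\alpha^{2/3}$. By Lemma B.1 and (B.5), the discretization error on this scale is $O(\sqrt{\eta\log(C/\eta)})+o_\alpha(1)$. Use Proposition B.3 and (D.1), and let $\alpha\to\infty$, then $b\to\infty$, then $\eta\to0$. With high probability,
$$
\alpha^{2/3}\sup_{r\in B,\ u(r)\in J}\big(S_0(r)-S_0(e)\big)=\max_{u\in J}\Big[2\gamma\big(\tfrac32\big)^{3/4}u^{1/4}-\bar S'(1)\,u\Big]+o_\alpha(1).
$$
The bracket is strictly concave, with maximizer
$$
u_*=\frac32\Big(\frac{4\bar S'(1)^2}{\gamma^2}\Big)^{-2/3}.
$$
Since $\bar S'(1)=\beta\rho\sqrt{2v/\pi}\,(1+\beta v/2)(1+\beta v)^{-3/2}$, we have $4\bar S'(1)^2/\gamma^2=K\Lambda$.

Take $u_0>u_*+\varepsilon$. Comparing $J=[0,u_0]$ with $J=\{u\in[0,u_0]:|u-u_*|\ge\varepsilon\}$ shows that every minimizer has $|u(r)-u_*|<\varepsilon$. This proves (i). ∎
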